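\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\eexp}{{\rm e}}
\newcommand{\prob}[1]{\mathbb{P}\left\{ #1 \right\}}
\newcommand{\expect}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\calF}{{\cal F}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\pagestyle{plain}
\title{A Short Proof of Performance Scaling for Community Recovery
in a Preferential Attachment Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the main result of Hajek and Sankagiri on
community recovery in a preferential attachment graph. The result
identifies the limiting error probability, and the limiting fraction of
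errors, when the label of each vertex is estimated from the arrival
times of its children or from their number. The proof rests on an exact
representation: the degree processes of all the vertices are time
changes of independent Yule processes, and the time changes are
uniformly close to logarithmic. No total variation estimates, analysis
of pairs of vertices, or theorems on stochastic approximation are
needed. The same representation gives, in a few lines each, the recovery
of early vertices and a conjecture of Hajek and Sankagiri on the degree
of a fixed vertex.
\end{abstract}

\section{Introduction}

The goal of community recovery is to infer hidden vertex labels from the
edges of a graph. For networks that grow in time and have heavy-tailed
degrees, a natural setting is Jordan's extension \cite{Jordan} of the
Barab\'{a}si-Albert model \cite{BA}. There an existing vertex attracts a
newcomer in proportion to its degree times an affinity that depends on
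the two labels.

Hajek and Sankagiri \cite{HS} analyzed two estimators for this model.
Algorithm C uses the arrival times of the children of a vertex, and
Algorithm DT (degree thresholding) uses only their number. Their main
result, \cite[Proposition 8]{HS}, expresses the limiting performance of
both algorithms through a hypothesis testing problem for a Yule process.
A companion result, \cite[Proposition 9]{HS}, says that the labels of
early vertices can be recovered with vanishing error.

The proof in \cite{HS} has several layers. Stochastic approximation
theory gives the limiting attachment rates. The degree of one vertex is
coupled, step by step, to a Bernoulli birth chain, and that chain is
coupled to a sampled Yule process. The coupling is then redone for
several vertices, in order to bound covariances. These steps use four
lemmas on total variation distance. A quantization argument passes to
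continuous time, and a thinning construction handles early vertices.

We proceed in the opposite direction, starting from independent Yule
processes $Z^\tau$, one for each vertex $\tau$, and building the graph
out of them. The degree of $\tau$ at time $t$ is then \emph{equal} to
the value of $Z^\tau$ at a random time, which is within $o(1)$ of
$\ln(t/\tau)$. One application of the Cauchy-Schwarz inequality controls
the discretization error for all vertices and all times at once. The
independence needed to count errors is present from the outset. The
limiting attachment rates are derived here too, by a direct martingale
argument, so no result of \cite{HS} or \cite{Jordan} is assumed.

\paragraph{Organization of the paper}
Section \ref{sec:prelim} describes the model and the representation.
Section \ref{sec:algs} recalls the two algorithms. Section \ref{sec:Z}
recalls the testing problem for a Yule process and compares its
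statistics to those of the graph. Section \ref{sec:scaling} states and
proves the main result. It also gives the result on early vertices and
settles \cite[Conjecture 1]{HS}. Three short appendices contain the
remaining proofs.

\paragraph{Related work}
The algorithms, the limiting testing problem, and the statements of
Propositions \ref{prop:main} and \ref{prop:early}(a) are from \cite{HS};
the couplings used there also appear in \cite{HS2}. We know of no other
proof of the main result. Convergence of the fractions of half edges,
without a rate, is due to Jordan \cite{Jordan}. We replace his Lyapunov
function by relative entropy, a familiar choice for replicator equations
\cite{HofbauerSigmund}.

Generating an urn from independent birth processes is an idea of Athreya
and Karlin \cite{AK}, applied to preferential attachment in
\cite{RTV,AGS}. In those embeddings all the processes share one clock.
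Antunes, Banerjee, Bhamidi and Pipiras \cite{ABBP} point out that the
present model does not permit such an embedding. They find its local
weak limit by stochastic approximation, and also study its maximal
degree. We get around the obstacle by letting the speed of the clock
depend on the label and on the past. The tool is the random time change
of Poisson processes \cite[Chapter 6]{EK}, in the form used for
simulation in \cite{Anderson}. Equation \eqref{eq:euler} below is an
Euler, or tau-leaping, scheme with random steps. Driving such a scheme
and the exact process by the same Poisson process is the method of
\cite{AGK}.

Recovery when the order of arrival is unknown has recently been studied,
for different models, in \cite{WangXu,WangWang}.

\section{Preliminaries and a representation of the degrees}
\label{sec:prelim}

\subsection{Preferential attachment with communities}

Fix integers $m,r,t_o\geq 1$, a probability vector $\rho$ on
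$[r]=\{1,\ldots,r\}$, and an $r\times r$ matrix $\beta$. The entries of
$\rho$ and $\beta$ are positive.\footnote{Positivity of $\rho$ is
implicit in \cite{HS}, since $\eta^*$ below need not be unique without
it. For $\rho=(1,0)$, $\beta_{11}=1$ and $\beta_{12}=4$, the function
$h$ vanishes at both $(1,0)$ and $(2/3,1/3)$.}
For $t\geq t_o$ the graph $G_t$ has vertex set $[t]$ and $mt$ edges, and
vertex $\tau$ has a label $\ell_\tau\in[r]$. The initial graph $G_{t_o}$
and its labels are arbitrary. Write $Y^\tau_t$ for the degree of $\tau$
in $G_t$, and
\[
\eta_{t,v}=\frac{1}{2mt}\sum_{\tau\leq t:\ \ell_\tau=v}Y^\tau_t
\]
for the fraction of half edges with label $v$. For a probability vector
$\eta$ let
\[
\theta_{u,v}(\eta)=\frac{\beta_{uv}}{2(\beta\eta)_u},\qquad
\theta_v(\eta)=\sum_u\rho_u\theta_{u,v}(\eta).
\]
These functions are positive, bounded and Lipschitz on the simplex.

To form $G_{t+1}$, vertex $t+1$ draws its label from $\rho$,
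independently of the past, and sends out $m$ edges. Their heads are
chosen independently, each being $\tau\in[t]$ with probability
\begin{equation}\label{eq:attach}
p^\tau_t=\frac{Y^\tau_t\,\theta_{\ell_{t+1},\ell_\tau}(\eta_t)}{mt}.
\end{equation}
An isolated vertex of $G_{t_o}$ never receives an edge. Such vertices
are excluded from all statements about individual vertices.

\subsection{Fractions of half edges for large $t$}

Let $h_v(\eta)=\rho_v+2\eta_v\theta_v(\eta)-2\eta_v$. The map
$\eta\mapsto\eta+h(\eta)/2$ takes the simplex into itself, so by
Brouwer's theorem $h$ has a zero $\eta^*$. Every zero is at least
$\rho/2$ in each coordinate, and inequality \eqref{eq:drift} in Appendix
\ref{app:eta} shows that there is only one. The growth rates are
$\theta^*_v=\theta_v(\eta^*)$. The following is proved in Appendix
\ref{app:eta}.

\begin{proposition}\label{prop:eta}
(Rate of convergence of the fractions of half edges)
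Let $c=\frac13\min_v\rho_v$. Almost surely,
$\norm{\eta_t-\eta^*}_1=O(t^{-c/2})$.
\end{proposition}

\subsection{Vertex degrees as time changes of Yule processes}
\label{sec:construction}

A \emph{Yule process} $Z$ with initial state $d\geq1$ and rate
$\vartheta>0$ jumps from $k$ to $k+1$ at rate $\vartheta k$. We use the
following textbook facts \cite[Chapter III]{AN}. The process does not
explode, $\expect{Z_s}=d\eexp^{\vartheta s}$, and
\begin{equation}\label{eq:negbin}
\prob{Z_s=d+n}=\binom{d+n-1}{n}\eexp^{-d\vartheta s}
(1-\eexp^{-\vartheta s})^n .
\end{equation}
Also, $\eexp^{-\vartheta s}Z_s$ converges a.s.\ to a limit in
$(0,\infty)$. This last fact is needed only for Proposition
\ref{prop:early}.

Here is a way to generate the graphs. Give each vertex $\tau$ a unit
rate Poisson process $N^\tau$, with these processes independent of each
other and of the labels. Each vertex has a \emph{pointer} into its own
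process, initially at $0$. To form $G_{t+1}$, reveal $\ell_{t+1}$ and
move the pointer of each $\tau\leq t$ forward at the constant speed
$mp^\tau_t$. Stop as soon as $m$ Poisson points in total have been hit.
Each hit by the pointer of $\tau$ creates an edge from $t+1$ to $\tau$.
Let $\Delta_t$ be the duration of this stage. Let $\calF_t$ be generated
by $\ell_1,\ldots,\ell_t$ and the times and owners of the hits in the
earlier stages.

At the start and after each hit, given everything seen so far, the
distances from the pointers to their next points are independent
exponential variables with mean one. This follows by induction on the
number of hits, using the memoryless property. The speeds sum to $m$, so
the wait for the next hit is exponential with rate $m$, and
independently of the wait the hit belongs to $\tau$ with probability
$p^\tau_t$. Hence the graphs have the correct law, and
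\begin{equation}\label{eq:Delta}
\expect{\Delta_t\mid\calF_t,\ell_{t+1}}=1,\qquad
\expect{\Delta_t^2}=1+\tfrac1m .
\end{equation}
All graphs below are generated in this way. Let $d_\tau$ be the degree
of $\tau$ at time $\tau\vee t_o=\max\{\tau,t_o\}$, so $d_\tau=m$ for
$\tau>t_o$. The next proposition is proved in Appendix \ref{app:rep}.

\begin{proposition}\label{prop:rep}
(Exact representation of all the degrees)
For each vertex $\tau$ there are a process $Z^\tau$ and random times
$S^\tau_t$ such that
\[
Y^\tau_t=Z^\tau_{S^\tau_t}\qquad\mbox{for all } t\geq\tau\vee t_o,
\]
and the following hold.

(a) $Z^\tau$ is a function of $(\ell_\tau,N^\tau)$. Given
$\ell_\tau=v$, it is a Yule process with initial state $d_\tau$ and rate
$\theta^*_v$. In particular, the pairs $(\ell_\tau,Z^\tau)$,
$\tau>t_o$, are independent and identically distributed.

(b) Almost surely, $S^\tau_t-\ln t$ has a finite limit as $t\to\infty$
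for each $\tau$, and
\[
\epsilon_\tau\triangleq\sup_{t\geq\tau\vee t_o}
\left|S^\tau_t-\ln(t/\tau)\right|\to0\quad\mbox{as }\tau\to\infty.
\]
\end{proposition}

\begin{remark}
The times $S^\tau_t$ are not independent of the Yule processes. This
causes no difficulty, because (b) is applied path by path. The
proposition takes the place of the total variation approximations in
\cite[Propositions 3 and 5]{HS}, which are neither used nor reproved
here.
\end{remark}

\section{Two recovery algorithms based on children}\label{sec:algs}

The \emph{children} of $\tau$ in $G_T$, denoted by $\partial\tau$, are
the vertices in $(t_o,T]$ that sent an edge to $\tau$. Both algorithms
of \cite{HS} output a label $\hat\ell_\tau$ maximizing the \emph{score}
$\ln\rho_v+\Lambda(v)$, for an approximate log likelihood vector
$\Lambda$. Let $\tau>t_o$, and put
$y_t=m+|\partial\tau\cap[\tau,t]|$ and $s=\ln(T/\tau)$.

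\paragraph*{\bf Algorithm C} The vector $\Lambda$ is
\begin{equation}\label{eq:LC}
\Lambda^C_\tau(v)=|\partial\tau|\ln\theta^*_v+
\sum_{\substack{\tau\leq t<T\\ t+1\notin\partial\tau}}
\ln\left(1-\frac{\theta^*_vy_t}{t}\right).
\end{equation}

\paragraph*{\bf Algorithm DT} The vector $\Lambda$ is (with $0\ln0=0$)
\begin{equation}\label{eq:LDT}
\Lambda^{DT}_\tau(v)=-m\theta^*_vs+
|\partial\tau|\ln\left(1-\eexp^{-\theta^*_vs}\right).
\end{equation}

The results hold under any choice of the remaining conventions. Ties may
be broken by any fixed rule. A child joined to $\tau$ by parallel edges
may be counted once or with multiplicity. The output may be arbitrary if
$\tau\leq t_o$ or if a logarithm in \eqref{eq:LC} is undefined.

\section{Hypothesis testing for a Yule process}\label{sec:Z}

Let $\ell$ have distribution $\rho$ and, given $\ell=v$, let $Z$ be a
Yule process with initial state $m$ and rate $\theta^*_v$. Let $f^C(s)$
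and $f^{DT}(s)$ be the error probabilities of the maximum a posteriori
(MAP) estimators of $\ell$ based on $Z_{[0,s]}$ and on $Z_s$,
respectively. In \cite{HS} these are written $f^C_Z(\rho,\theta^*,m,s)$
and $f^{DT}_Z(\rho,\theta^*,m,s)$. The function $f^C$ is monotone, since
a longer observation cannot hurt. The function $f^{DT}$ is continuous,
since $|f^{DT}(s)-f^{DT}(s')|\leq\prob{Z_s\neq Z_{s'}}$.

By \eqref{eq:negbin}, Algorithm DT with $Z_s-m$ in place of
$|\partial\tau|$ is a MAP rule for $Z_s$. For the whole path, multiply
the exponential densities of the holding times. Given $\ell=v$, the
density for the jumps in $[0,s]$ to be exactly $s_1<\cdots<s_n$ is
\begin{equation}\label{eq:density}
m(m+1)\cdots(m+n-1)\,(\theta^*_v)^n\,\eexp^{-\theta^*_vA_s},
\end{equation}
where $A_s=\int_0^sZ_x\,dx=(m+n)s-\sum_is_i$. So the MAP rule for
$Z_{[0,s]}$ uses the vector
\[
\Lambda^Z(v)=(Z_s-m)\ln\theta^*_v-\theta^*_vA_s .
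\]

Fix $\delta\in(0,1)$ and put $L=\ln(1/\delta)$. In the next lemma and
the proof of Proposition \ref{prop:main}, limits are taken as
$T\to\infty$, and all estimates are \emph{uniform} over
$\delta T\leq\tau\leq T$. The abbreviation ``whp'' means with
probability tending to one. We write $s=\ln(T/\tau)\leq L$ and drop the
superscript from $Y^\tau$, $Z^\tau$ and $S^\tau$.

\begin{lemma}\label{lem:stats}
Whp $|\partial\tau|=Z_s-m$. Also, $\Lambda^C_\tau-\Lambda^Z\to0$ in
probability.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:rep}(b) there are constants $a=a_T\to0$ such
that whp $\epsilon_\tau+1/\tau\leq a$. On this event, if $0\leq x\leq s$
and $t=\lfloor\tau\eexp^x\rfloor$, then $|S_t-x|\leq a$. Setting $Z_x=m$
for $x<0$ and using the monotonicity of $Z$, we get
\[
\left|Y_{\lfloor\tau\eexp^x\rfloor}-Z_x\right|\leq Z_{x+a}-Z_{x-a}.
\]
The right side has mean $O(a)$, uniformly in $x\leq L$. Taking $x=s$
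shows that $Y_T=Z_s$ whp. Integrating over $[0,s]$ shows that
\begin{equation}\label{eq:area}
\sum_{t=\tau}^{T-1}Y_t\ln\left(1+\tfrac1t\right)-A_s\to0
\quad\mbox{in probability.}
\end{equation}
On the same event $S_{t+1}-S_t\leq2a$, so parallel edges into $\tau$ in
$G_T$ require two jumps of $Z$ in $[0,L+a]$ within distance $2a$ of each
other. The probability of this tends to zero. Thus whp $y_t=Y_t$ on
$[\tau,T]$, which gives the first claim.

Suppose in addition that $Y_T\leq k$, with $k$ fixed. Each summand in
\eqref{eq:LC} is then $-\theta^*_vY_t\ln(1+1/t)+O(t^{-2})$, and the at
most $k$ omitted values of $t$ would contribute $O(1/\tau)$. So
\[
\Lambda^C_\tau(v)=(Y_T-m)\ln\theta^*_v
-\theta^*_v\sum_{t=\tau}^{T-1}Y_t\ln\left(1+\tfrac1t\right)
+O\left(\tfrac1\tau\right).
\]
Since $Y_T=Z_s\leq Z_L$ whp, and $\prob{Z_L>k}\to0$ as $k\to\infty$, the
second claim follows from \eqref{eq:area}.
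\end{proof}

\section{Performance scaling for the two algorithms}\label{sec:scaling}

The following is the main result of \cite{HS}.

\begin{proposition}\label{prop:main}
(Limiting error probability and fraction of errors)
Suppose the rates $\theta^*_v$, $v\in[r]$, are distinct.

(a) Let $p^{(C)}_{e,\tau,T}$ be the probability that Algorithm C,
applied in $G_T$, mislabels $\tau$. For every $\delta\in(0,1)$,
\[
\lim_{T\to\infty}\ \max_{\delta T\leq\tau\leq T}
\left|p^{(C)}_{e,\tau,T}-f^C(\ln(T/\tau))\right|=0 .
\]

(b) The fraction $\hat p^{(C)}_{e,T}$ of the vertices of $G_T$ that
Algorithm C mislabels converges in probability to
\[
\int_0^1f^C(\ln(1/x))\,dx .
\]

(c) The same two statements hold for Algorithm DT, with $f^{DT}$ in
place of $f^C$.
\end{proposition}

\begin{proof}
Let $f$ be $f^C$ or $f^{DT}$, according to the algorithm. We shall
define an estimate $\tilde\ell_\tau$, depending only on $Z^\tau$ (and on
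$\tau$ and $T$), such that
\begin{equation}\label{eq:surrogate}
\mathbb{P}\{\tilde\ell_\tau\neq\ell_\tau\}=f(s)+o(1),
\qquad \hat\ell_\tau=\tilde\ell_\tau\ \mbox{ whp}.
\end{equation}
Statement (a) is immediate from \eqref{eq:surrogate}. For (b), let
\[
U_T=\frac1T\sum_{\delta T\leq\tau\leq T}
{\bf 1}\{\tilde\ell_\tau\neq\ell_\tau\}.
\]
The summands are independent by Proposition \ref{prop:rep}(a), so $U_T$
has variance at most $1/T$. Its mean is a Riemann sum plus $o(1)$, and
tends to $\int_\delta^1f(\ln(1/x))\,dx$. Also
$\expect{|\hat p_{e,T}-U_T|}\leq\delta+o(1)$. As $\delta$ is arbitrary,
(b) follows. It remains to establish \eqref{eq:surrogate} for each
algorithm.

\emph{Algorithm DT.} Let $\tilde\ell_\tau$ be the output of the
algorithm when $|\partial\tau|$ is replaced by $Z_s-m$. Its error
probability is exactly $f^{DT}(s)$, and it equals $\hat\ell_\tau$ whp by
Lemma \ref{lem:stats}.

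\emph{Algorithm C.} If $Z_s>m$, let $\tilde\ell_\tau$ be the MAP
estimate from $Z_{[0,s]}$. If $Z_s=m$, let it be the label $w$ that
Algorithm C outputs when $\partial\tau=\emptyset$. For that input
\eqref{eq:LC} equals $-m\theta^*_vs+O(1/\tau)$. So the error probability
of $\tilde\ell_\tau$ exceeds $f^C(s)$ by
\[
\max_v\rho_v\eexp^{-m\theta^*_vs}-\rho_w\eexp^{-m\theta^*_ws}
=O(1/\tau).
\]

Fix $\alpha>0$. Let $E$ be the event that $Z_s>m$ and two of the scores
$\ln\rho_v+\Lambda^Z(v)$ differ by at most $\alpha$. By Lemma
\ref{lem:stats},
$\mathbb{P}\{\hat\ell_\tau\neq\tilde\ell_\tau\}\leq\mathbb{P}(E)+o(1)$.
If $Z_s=m+n$ with $n\geq1$, the scores of $v$ and $v'\neq v$ differ by a
constant plus $(\theta^*_v-\theta^*_{v'})\sum_is_i$, and the coefficient
is nonzero. So $E$ confines $(s_1,\ldots,s_n)$ to a subset of $[0,L]^n$
of volume $O(\alpha)$. The density \eqref{eq:density} has a bound that
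does not depend on $s$. Hence, for every $k$,
\[
\mathbb{P}(E)\leq\prob{Z_L>k}+\kappa_k\alpha,
\]
with $\kappa_k$ independent of $\alpha$, $\tau$ and $T$. Taking $k$
large and then $\alpha$ small proves \eqref{eq:surrogate}.
\end{proof}

Proposition \ref{prop:rep} places no restriction on $t/\tau$, so it also
applies to early vertices. Part (a) below is \cite[Proposition 9]{HS},
with an estimator that needs only the number of children. Part (b) is
\cite[Conjecture 1]{HS}, for which we know of no earlier proof. Both are
proved in Appendix \ref{app:early}.

\begin{proposition}\label{prop:early}
(Early vertices)

(a) Suppose the rates are distinct, and $\tau=\tau(T)\geq1$ satisfies
$\tau/T\to0$. Then, with probability tending to one, $\ell_\tau$ is the
label $v$ for which $\theta^*_v$ is closest to
$\ln(1+|\partial\tau|)/\ln(T/\tau)$.

(b) For fixed $\tau$, the ratio
$Y^\tau_T/(T/\tau)^{\theta^*_{\ell_\tau}}$ converges a.s., as
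$T\to\infty$, to a limit in $(0,\infty)$.
\end{proposition}

\section{Conclusion}

The degrees in a preferential attachment graph with communities depend
on each other only through the times at which independent Yule processes
are read. Those times are asymptotically deterministic, so the
performance of Algorithms C and DT is governed by the law of large
numbers for independent testing problems. The conjecture in \cite{HS} of
a similar scaling law for message passing involves deeper neighborhoods
and is not addressed here.

\appendices

\section{Proof of Proposition \ref{prop:eta}}\label{app:eta}

For a positive probability vector $\eta$, put $x_v=\eta^*_v/\eta_v$ and
$z_v=(\beta\eta^*)_v/(\beta\eta)_v$. The relative entropy
$D(\eta)=\sum_v\eta^*_v\ln x_v\geq0$ has gradient $-x$. By the
definition of $h$,
\[
\sum_vx_vh_v(\eta)=\sum_v\rho_v(x_v+z_v-2).
\]
Exchanging the roles of $\eta$ and $\eta^*$ in this identity gives
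$0=\sum_v\rho_v(1/x_v+1/z_v-2)$. Add the two identities, and use in turn
$z+1/z\geq2$, $\rho_v\geq2c\eta^*_v$, $\sum_v\eta^*_v/x_v=1$ and
$x-1\geq\ln x$:
\begin{align}
-\nabla D(\eta)\cdot h(\eta)
&\geq\sum_v\rho_v(x_v+1/x_v-2)\nonumber\\
&\geq2c\sum_v\eta^*_v(x_v+1/x_v-2)\nonumber\\
&=2c\sum_v\eta^*_v(x_v-1)\ \geq\ 2cD(\eta).\label{eq:drift}
\end{align}

By \eqref{eq:attach}, the number of half edges with label $v$ added at
time $t+1$ has conditional mean $m\rho_v+2m\eta_{t,v}\theta_v(\eta_t)$
given $\calF_t$. Therefore
\[
\eta_{t+1}-\eta_t=\frac{h(\eta_t)+M_t}{2(t+1)},
\]
where the $M_t$ are bounded martingale differences. Every new vertex
brings $m$ half edges with its own label. So by the strong law of large
numbers, a.s.\ $\eta_t$ eventually stays in the convex set
$K=\{\eta:\eta_v\geq\rho_v/3\mbox{ for all }v\}$, on which the first two
derivatives of $D$ are bounded. Taylor's formula and \eqref{eq:drift}
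give, for all large $t$,
\[
D(\eta_{t+1})\leq\left(1-\frac{c}{t+1}\right)D(\eta_t)
+\frac{\xi_t}{t+1}+O(t^{-2}).
\]
Here $\xi_t=\frac12\nabla D(\eta_t)\cdot M_t$ if $\eta_t\in K$, and
$\xi_t=0$ otherwise, so the $\xi_t$ are also bounded martingale
differences. Let $V_t=(t+1)^cD(\eta_t)$. Multiply by $(t+2)^c$, and use
$(1+b)^c(1-cb)\leq\eexp^{cb}\eexp^{-cb}=1$ with $b=1/(t+1)$, to get
\[
V_{t+1}-V_t\leq\frac{(t+2)^c}{t+1}\,\xi_t+O(t^{c-2}).
\]
Since $c<1/2$, the first terms on the right are the increments of an
$L^2$ bounded martingale, which converges a.s. The second terms are
summable. Thus $\limsup_tV_t<\infty$ a.s., and Pinsker's inequality
$\norm{\eta-\eta^*}_1^2\leq2D(\eta)$ completes the proof.
\hfill$\square$

\section{Proof of Proposition \ref{prop:rep}}\label{app:rep}

\emph{One clock for each label.} For $v\in[r]$ and $t\geq t_o$ define
\[
\gamma_{v,t}=
\frac{\Delta_t\,\theta_{\ell_{t+1},v}(\eta_t)}{\theta^*_v\,t}.
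\]
By \eqref{eq:Delta}, $\mathbb{E}[\gamma_{v,t}^2]=O(t^{-2})$. So the sums
of $\gamma_{v,t}-\expect{\gamma_{v,t}\mid\calF_t}$ form an $L^2$ bounded
martingale. By \eqref{eq:Delta} and Proposition \ref{prop:eta}, a.s.
\[
\expect{\gamma_{v,t}\mid\calF_t}
=\frac{\theta_v(\eta_t)}{\theta^*_v\,t}
=\ln\left(1+\tfrac1t\right)+O(t^{-1-c/2}).
\]
It follows that a.s., for each $v$, both of the series
\begin{equation}\label{eq:series}
\sum_t\left(\gamma_{v,t}-\ln\left(1+\tfrac1t\right)\right),
\qquad\sum_t\gamma_{v,t}^2
\end{equation}
converge.

\emph{One Yule process for each vertex.} Fix $\tau$, write
$v=\ell_\tau$ and $\tau'=\tau\vee t_o$, and drop $\tau$ from the rest of
the notation. Let $B_t$ be the position of its pointer when $G_t$ is
complete. Then $B_{\tau'}=0$, and for $t\geq\tau'$ the construction
gives
\begin{equation}\label{eq:euler}
Y_t=d+N(B_t),\qquad B_{t+1}-B_t=\theta^*_vY_t\gamma_{v,t}.
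\end{equation}
Define $F$, $Z$ and $S$ by
\begin{gather*}
F(b)=\int_0^b\frac{dx}{\theta^*_v\,(d+N(x))},\\
Z_{F(b)}=d+N(b),\qquad S_t=F(B_t).
\end{gather*}
The holding time of $Z$ in state $k$ is the corresponding gap of $N$
divided by $\theta^*_vk$. So $Z$ is a Yule process as described in (a),
and $Y_t=Z_{S_t}$.

\emph{Comparison of $S$ with the clock.} For $B_t\leq x\leq B_{t+1}$ we
have $Y_t\leq d+N(x)\leq Y_{t+1}$. By \eqref{eq:euler}, the difference
$e_t=\gamma_{v,t}-(S_{t+1}-S_t)$ therefore satisfies
\[
0\leq e_t\leq\gamma_{v,t}\,\frac{Y_{t+1}-Y_t}{Y_{t+1}} .
\]
The nonzero fractions on the right have numerators at most $m$, and
their denominators are distinct integers greater than one. Their squares
thus sum to at most $m^2\sum_{k\geq2}k^{-2}\leq m^2$. By the
Cauchy-Schwarz inequality,
\begin{equation}\label{eq:CS}
\sum_{t\geq\tau'}e_t\leq
m\Big(\sum_{t\geq\tau'}\gamma_{v,t}^2\Big)^{1/2}.
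\end{equation}
Finally,
\[
S_T-\ln\frac{T}{\tau'}=
\sum_{t=\tau'}^{T-1}\left(\gamma_{v,t}-\ln\left(1+\tfrac1t\right)\right)
-\sum_{t=\tau'}^{T-1}e_t .
\]
By \eqref{eq:series} and \eqref{eq:CS}, the right side converges as
$T\to\infty$. Its absolute value is bounded, uniformly in $T$, in terms
of the tails beyond $\tau'$ of the $2r$ convergent series
\eqref{eq:series}. These series do not depend on $\tau$, so
$\epsilon_\tau\to0$ a.s. This proves (b).
\hfill$\square$

\section{Proof of Proposition \ref{prop:early}}\label{app:early}

Write $\vartheta=\theta^*_{\ell_\tau}$ and
$R^\tau(x)=\ln Z^\tau_x-\vartheta x$. As recalled in Section
\ref{sec:construction}, $R^\tau(x)$ has a finite limit a.s.\ as
$x\to\infty$. By Proposition \ref{prop:rep},
\begin{equation}\label{eq:logY}
\ln Y^\tau_T-\vartheta\ln\frac T\tau
=R^\tau(S^\tau_T)+\vartheta\left(S^\tau_T-\ln\frac T\tau\right).
\end{equation}
For fixed $\tau$, both terms on the right converge a.s.\ to finite
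limits as $T\to\infty$. This proves (b).

The variables $\sup_{x\geq0}|R^\tau(x)|$ are a.s.\ finite, and they are
identically distributed for $\tau>t_o$. Also
$\sup_\tau\epsilon_\tau<\infty$ a.s. So \eqref{eq:logY} is bounded in
probability, uniformly in $\tau$ and $T$. Since
\[
1+|\partial\tau|\leq Y^\tau_T\leq(d_\tau\vee m)(1+|\partial\tau|),
\]
the same is true of $\ln(1+|\partial\tau|)-\vartheta\ln(T/\tau)$.
Dividing by $\ln(T/\tau)\to\infty$ proves (a).
\hfill$\square$

\end{document}
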